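# Fractional Total Domination with Local Deadlines: A Tight $2^{\log^*\Delta}$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a distributed algorithm can approximate the fractional total dominating set problem within a constant factor while every vertex stops at a time bounded by the degrees near it. Messages may have unbounded size. An algorithm has *horizon* $r$ and *deadline* $T$ if each vertex halts within $T(D)$ rounds, where $D$ is the largest degree within distance $r$ of that vertex. We prove that no fixed horizon allows a constant ratio, whatever the deadline. For fixed $0<\varepsilon\le1$ and large maximum degree $\Delta$, the smallest horizon that allows ratio $1+\varepsilon$ with a polylogarithmic deadline is $\Theta(2^{\log^*\Delta}/\varepsilon)$. The upper bound is deterministic, allows arbitrary positive vertex weights, and uses no global information about the graph. The lower bound holds for randomized algorithms on unweighted graphs, even if the deadline is met only in expectation. We also determine the order of the horizon for every larger constant ratio and give a randomized rounding step.

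**Keywords:** distributed algorithm; total domination; linear programming; local termination; lower bound

**MSC:** 05C69; 68W15; 68W25

## 1. Introduction

A *total dominating set* (TDS) of a graph $G=(V,E)$ is a set of vertices that contains a neighbor of every vertex [1]. It models a placement of servers in which each node, including each server, is backed by an adjacent server. Distributed algorithms for this problem commonly solve its linear programming (LP) relaxation and then round the solution.

Following Kuhn and Wattenhofer [2], Wang and Wang [3] compute a fractional TDS of ratio $k(1+\Delta^{1/k})\Delta^{1/k}$ in $O(k^2)$ rounds. Their vertices do not know the maximum degree $\Delta$, and use the maximum degree in their second neighborhoods instead. However, all vertices share the parameter $k$, and a good ratio requires $k$ to grow with $\Delta$. One dense region therefore sets the running time of the whole network.

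Can the running time also be chosen from nearby degrees? Let $\Delta_r(v)$ be the maximum degree within distance $r$ of $v$. We say that an algorithm has *horizon* $r$ and *deadline* $T$ if every vertex $v$ halts within $T(\Delta_r(v))$ rounds. For a $(2+\varepsilon)$-approximate vertex cover, horizon $0$ suffices [4]. We show that total domination behaves differently, and determine the necessary horizon up to a constant factor.

**Main Theorem.** *Fix $\rho>1$, let $\varepsilon=\min\{\rho-1,1\}$, and put*
$$r^*(\Delta,\rho)=\varepsilon^{-1}\,2^{\max\{0,\ \log^*\Delta-\log^*\rho\}}.$$
*The following hold in the synchronous model with unbounded messages.*

*(a) There is a deterministic $\rho$-approximation algorithm for weighted fractional TDS with horizon $O(r^*(\Delta,\rho))$ and deadline $T(D)=O(\varepsilon^{-6}\log^2(2D/\varepsilon))$. Initially, a vertex knows only $\rho$, its weight and its incident edges.*

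*(b) Let $T(D)=C(1+\log D)^C$ with $C\ge1$, and let $\Delta$ be sufficiently large in terms of $\rho$ and $C$. On unweighted graphs of maximum degree at most $\Delta$, every randomized $\rho$-approximation algorithm for fractional TDS with expected deadline $T$ has horizon $\Omega(r^*(\Delta,\rho))$.*

*(c) For every fixed $r$ and every nondecreasing function $T$, no randomized algorithm with horizon $r$ and expected deadline $T$ is a $\rho$-approximation for fractional TDS on all unweighted graphs.*

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The iterated logarithm does not come from symmetry breaking, since the problem is fractional and the lower bound allows both randomness and identifiers. It appears because neighbors that see very different degrees must agree on how much information to use.

Section 2 reviews related work, and Section 3 fixes the notation. Section 4 presents the algorithm and proves (a). Section 5 proves (b) and (c). Section 6 concludes.

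## 2. Related Work

Jia et al. [5] gave an $O(\log\Delta)$-approximation in expectation for dominating set in $O(\log n\log\Delta)$ rounds. Kuhn et al. [6] gave a $(1+\varepsilon)$-approximation for covering LPs, which takes $O(\varepsilon^{-4}\log^2\Delta)$ rounds for unweighted fractional TDS. They also proved that a constant ratio for fractional domination requires $\Omega(\log\Delta/\log\log\Delta)$ rounds [7]. Li et al. [8] improved the dependence on $\varepsilon$ for row-sparse programs. Amiri et al. [9] gave a constant-round solver on sparse graph classes that needs no degree bound. These running times depend on parameters of the whole graph or its class.

Korman et al. [10] removed the knowledge of global parameters from many symmetry-breaking algorithms. Bounds in terms of a vertex's own degree are known for vertex cover [4] and, with a prescribed probability, for maximal independent set [11]. We know of no earlier bound on the horizon needed for covering LPs in general graphs.

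Our agreement problem is a version of the *interior point problem* of differential privacy. Lemmas 1 and 4 adapt the common-prefix recursions of Bun et al. [12], which resemble the color reduction of Cole and Vishkin [13]. Bun et al. obtained sample bounds between $\Omega(\log^*M)$ and $2^{O(\log^*M)}$ on a domain of size $M$, and the answer for privacy is nearly linear in $\log^*M$ [14]. Our neighboring inputs are interlacing sequences, like those studied by Kalton [15], and for these the exponential bound is the correct one.

We also use the averaging of local LP solutions [6], shifting [16], and rounding by exponential clocks [17]. The lower bound uses indistinguishability on graphs of large girth, as in [7], and consistency tests in the style of Lund and Yannakakis [18]. Fleming et al. [19] use label cover to prove other locality lower bounds.

## 3. Preliminaries

Graphs are finite and have no isolated vertices. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. The function $\log$ has base $2$, and $\log^*x$ is the number of times it must be applied to bring $x$ down to at most $1$. Given weights $w_v>0$, the relaxation $LP_{MTDS}$ of the minimum TDS problem is
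$$\textbf{minimize}\ \sum_{v\in V}w_vx_v\qquad\textbf{s.t.}\quad\sum_{v\in N(u)}x_v\ge1\ \ (u\in V),\qquad x\ge0 .$$

In each round, a vertex may send an arbitrary message to each neighbor. Once it halts, its output is final and it neither sends nor relays messages. A randomized algorithm is a $\rho$-approximation if its output is always feasible and has expected cost at most $\rho$ times the LP optimum. It has horizon $r$ and *expected deadline* $T$ if the expected halting time of each $v$ is at most $T(\Delta_r(v))$. Deadlines are nondecreasing, and we may assume $T\ge1$. In the lower bound, vertices may have identifiers and may know $|V|$ and an upper bound on the maximum degree.

An *$m$-profile* is a sequence $a=(a_0,\dots,a_m)$ of integers with $0\le a_0\le\dots\le a_m$. Two $m$-profiles $a,b$ *interlace* if
$$a_i\le b_{i+1}\quad\text{and}\quad b_i\le a_{i+1}\qquad(0\le i<m).$$
For example, the profiles $(\Delta_0(v),\dots,\Delta_m(v))$ of adjacent vertices interlace. For nonnegative functions $\mu,\nu$ on the integers, $|\mu|$ is the sum of the values of $\mu$, and $\mu\wedge\nu$ is the pointwise minimum.

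We use the following result of [6], in the form stated in [8].

**Fact 1.** *Consider $\min\{\mathbf 1^{\top}x: Ax\ge\mathbf 1,\ x\ge0\}$, where every nonzero entry of $A$ is at least $1$ and all row and column sums are at most a known $\Gamma\ge2$. For $0<\theta\le 1$, a deterministic algorithm on the incidence graph of $A$ finds a $(1+\theta)$-approximation in $O(\theta^{-4}\log^2\Gamma)$ rounds.*

## 4. Algorithm for the TDS Problem

The *level* of a vertex $v$ is the least integer $\ell\ge0$ with $\deg(v)\le2^{2^\ell}$. Each vertex spreads one unit of weight over levels between its own level and the highest level near it. We solve separate LPs for the different levels and combine their solutions with these weights. This loses little if neighbors spread their weights in almost the same way.

Put $\eta=\varepsilon/8$ and $J=\max\{1,\lfloor\rho/2\rfloor\}$. Let $M_0=3J-1$ and $s_0=0$. Define recursively
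$$M_d=2^{M_{d-1}}-1,\qquad s_d=m_{d-1}+1\qquad(d\ge1),$$
$$k_d=\left\lceil\frac{12\,(3/2)^d}{\eta}\right\rceil,\qquad m_d=2(s_d+k_d+1),\qquad r_d=m_d+\left\lceil\frac{2^{d+2}}{\eta}\right\rceil\qquad(d\ge0).$$
Then $m_d\le\sum_{i=0}^d2^{d-i}(2k_i+4)\le108\cdot2^d/\eta$, so $r_d=O(2^d/\varepsilon)$.

We define a random map $F_d$ on the $m_d$-profiles with entries at most $M_d$. The same random choices are used for all inputs. Put $p=m_d/2$ and $W_i(a)=[a_{p-i},a_{p+i}]$. A *dyadic interval of height $h$* is a set $\{j2^h,\dots,(j+1)2^h-1\}$. The value $F_d(a)$ is found in two steps.

1. **Choose a set $Y$ of at most three candidates.** If $d=0$, let $Y=\{3j,3j+1,3j+2\}$, with $j$ uniform in $\{0,\dots,J-1\}$. If $d\ge1$, let $h_i(a)$ be the least height of a dyadic interval containing $W_{i+1}(a)$, for $0\le i\le m_{d-1}$. These heights form a profile $h(a)$ with entries at most $M_{d-1}$. Put $\psi=F_{d-1}(h(a))$, let $I$ be the dyadic interval of height $\psi$ containing $a_p$, and let
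$$Y=\{\min I,\ \min I+\lfloor2^{\psi-1}\rfloor,\ \max I\}.$$
2. **Choose a candidate.** Independently pick $i$ uniform in $\{1,\dots,k_d\}$. Return the smallest element of $Y\cap W_{s_d+i}(a)$, or $a_p$ if this set is empty.

For example, if $a_p=38$ and $\psi=4$, then $I=\{32,\dots,47\}$ and $Y=\{32,40,47\}$. In all cases, $a_0\le F_d(a)\le a_{m_d}$.

Each vertex $v$ builds a sequence $a_0(v)\le a_1(v)\le\cdots$ by flooding. Consider the following experiment. For each $d$, choose $R_d$ uniformly from $\{m_d+1,\dots,r_d\}$, independently of each other and of the maps. The *tag* of $v$ is $(d,\ell)$, where $d$ is the least index with $a_{R_d}(v)\le M_d$, and $\ell=F_d(a_0(v),\dots,a_{m_d}(v))$.

Let $\pi_{d,\ell}(v)$ be the probability that $v$ has tag $(d,\ell)$. It depends only on $a_0(v),\dots,a_{r_d}(v)$. The algorithm computes these probabilities without performing the experiment.

---

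**Algorithm 1** Approximating $LP_{MTDS}$ (code for vertex $v$)

**Input:** The weight $w_v$ and the ratio $\rho$. **Output:** The value $x_v$.

1. Let $a_0(v)$ be the level of $v$. In round $i=1,2,\dots$, send $a_{i-1}(v)$ to all neighbors, and let $a_i(v)$ be the maximum of $a_{i-1}(v)$ and the values received. Stop flooding after round $r_{d(v)}+1$, where $d(v)$ is the least $d$ with $a_{r_d}(v)\le M_d$.
2. For each $d\le d(v)$, begin the following after round $r_d$, in parallel with all other work.
   - Compute the numbers $\pi_{d,\ell}(v)$. For each $\ell$ with $\pi_{d,\ell}(v)>0$, tell the neighbors that $v$ is a *member* of $(d,\ell)$.
   - The program $P_{d,\ell}$ has a variable of cost $w_u\pi_{d,\ell}(u)$ for each member $u$. It has the domination constraint of $u$ whenever all vertices of $N[u]$ are members.
   - Together with the other members, compute a $(1+\eta)$-approximation $x^{d,\ell}$ of $P_{d,\ell}$ by Lemma 3, using the degree bound $2^{2^\ell}$.
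3. When these computations have ended, output
$$x_v=\frac{J}{(1-\eta)^2}\sum_{d,\ell}\pi_{d,\ell}(v)\,x_v^{d,\ell}$$
and halt.

---

Note that $\pi_{d,\ell}(v)=0$ for $d>d(v)$, and that $\sum_{d,\ell}\pi_{d,\ell}(v)=1$. A member $v$ of $(d,\ell)$ has $a_0(v)\le\ell$, so the degree bound in step 2 is valid.

First, we show that neighbors tend to receive the same tag.

**Lemma 1.** *Fix $a$ in the domain of $F_d$. With probability at least $(1-\eta)/J$, we have $F_d(b)=F_d(a)$ for all $b$ in the domain that interlace $a$.*

**Proof of Lemma 1.** We prove the lower bound $J^{-1}\prod_{i\le d}(1-4/k_i)$ by induction. This suffices because $\sum_i4/k_i\le\eta$. If $b$ interlaces $a$, then
$$W_{i-1}(a)\subseteq W_i(b)\subseteq W_{i+1}(a)\qquad(1\le i<p).\tag{1}$$
Call step 1 *good* if it gives the same set $Y$ for all such $b$, and this set meets $W_{s_d}(a)$. For $d=0$, this has probability $1/J$.

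Let $d\ge1$. By (1), $h(b)$ interlaces $h(a)$. By induction, all $b$ give the same $\psi$ with probability at least $J^{-1}\prod_{i<d}(1-4/k_i)$. Suppose they do. Since $\psi\ge h_0(a)$, the interval $I$ contains $W_1(a)$, which contains $b_p$. Hence all $b$ give the same $I$ and $Y$.

If $\psi=0$, then $Y=\{a_p\}$. If $\psi\ge1$ and $W_{s_d}(a)$ avoided $Y$, then this interval, which contains $a_p\in I$, would lie in one half of $I$. That would give $h_{m_{d-1}}(a)<\psi$, which is impossible. Thus step 1 is good.

Finally, the sets $Y\cap W_j(a)$ increase with $j$ and are nonempty for $j\ge s_d$, so they change at most twice in that range. For all but at most four choices of $i$ in step 2, we therefore have
$$Y\cap W_{s_d+i-1}(a)=Y\cap W_{s_d+i+1}(a).$$
By (1), all $b$ then give the same output. $\square$

**Lemma 2.** *Every vertex $u$ satisfies*
$$\sum_{d,\ell}\ \min_{v\in N[u]}\pi_{d,\ell}(v)\ge\frac{(1-\eta)^2}{J}.$$

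**Proof of Lemma 2.** The sum is at least the probability that all vertices of $N[u]$ have the same tag. Let $d_0=\min_{v\in N[u]}d(v)$. All these vertices flood through round $r_{d_0}+1$. Hence
$$a_{i-1}(u)\le a_i(v)\le a_{i+1}(u)\qquad(v\in N[u],\ 0\le i\le r_{d_0}),$$
where the first inequality is omitted for $i=0$.

For each $d\le d_0$, at most two values of $R_d$ satisfy $a_{R_d-1}(u)\le M_d<a_{R_d+1}(u)$. The probability that this occurs for some $d\le d_0$ is at most $\sum_d2\eta/2^{d+2}=\eta$. Otherwise, for each $d\le d_0$, the test $a_{R_d}(v)\le M_d$ has the same answer throughout $N[u]$. At $d_0$ the answer is yes. So all these vertices choose the same $d$, and their $m_d$-profiles lie in the domain of $F_d$ and interlace that of $u$. The claim follows from Lemma 1 and independence. $\square$

Second, we remove the dependence on the costs from Fact 1.

**Lemma 3.** *Consider a covering LP with positive costs $w_v$ and constraints $\sum_{v\in S_u}x_v\ge1$. Suppose that $1\le|S_u|\le D$ and that each variable occurs in at most $D$ constraints, where $D\ge2$ is known. A $(1+\eta)$-approximation can be found deterministically in $O(\eta^{-6}\log^2(D/\eta))$ rounds.*

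**Proof of Lemma 3.** Put $\theta=\eta/7$, $B=D/\theta$ and $k=\lceil1/\theta\rceil$. Let $c_u$ be the least cost in $S_u$, and delete $v$ from $S_u$ if $w_v>Bc_u$. A feasible solution can be repaired by adding $x_v$ to the cheapest variable of $S_u$ for each such deletion. Thus the optimum grows by a factor of at most $1+\theta$.

For each integer $i$, form a subprogram from the constraints with $B^i\le c_u<B^{i+k}$ and their remaining variables. Each constraint lies in exactly $k$ subprograms. Since $v\in S_u$ now implies $w_v/B\le c_u\le w_v$, each variable lies in at most $k+1$ subprograms. Their optima therefore sum to at most $k+1$ times the new optimum.

The costs in subprogram $i$ lie in $[B^i,B^{i+k+1}]$. After rescaling the variables, Fact 1 applies with $\Gamma=DB^{k+1}$ and gives the stated running time. Solve all subprograms in parallel, add the solutions, and divide by $k$. The result is feasible and has ratio at most $(1+\theta)^3\le1+\eta$. $\square$

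We now establish feasibility, the approximation ratio and the running time, in this order.

**Theorem 1.** *The output of Algorithm 1 is feasible for $LP_{MTDS}$.*

**Proof of Theorem 1.** If $\min_{v\in N[u]}\pi_{d,\ell}(v)>0$, then $P_{d,\ell}$ contains the constraint of $u$. Therefore, by Lemma 2,
$$\sum_{v\in N(u)}x_v\ge\frac{J}{(1-\eta)^2}\sum_{d,\ell}\ \min_{v\in N[u]}\pi_{d,\ell}(v)\ge1.\qquad\square$$

**Theorem 2.** *Algorithm 1 is a $\rho$-approximation for $LP_{MTDS}$.*

**Proof of Theorem 2.** Let $x^*$ be optimal. Its restriction to the members of $(d,\ell)$ is feasible for $P_{d,\ell}$. Hence
$$\sum_vw_vx_v\le\frac{J(1+\eta)}{(1-\eta)^2}\sum_{d,\ell}\sum_vw_v\pi_{d,\ell}(v)x_v^*\le J(1+\varepsilon)\sum_vw_vx_v^*.$$
Finally, $J(1+\varepsilon)\le\rho$ by the choice of $J$. $\square$

**Theorem 3.** *Algorithm 1 has horizon $O(r^*(\Delta,\rho))$ and deadline $T(D)=O(\varepsilon^{-6}\log^2(2D/\varepsilon))$.*

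**Proof of Theorem 3.** Let $\bar d$ be least with $M_{\bar d}\ge\Delta$, and put $r=r_{\bar d}$. We have $M_0-1\ge J\ge\rho/4$ and $M_d-1\ge2^{M_{d-1}-1}$. Thus $\bar d\le\max\{0,\log^*\Delta-\log^*\rho\}+O(1)$, which gives $r=O(r^*(\Delta,\rho))$.

Fix $v$ and put $D=\Delta_r(v)$. Levels are at most $\Delta$, so $d(v)\le\bar d$. For $i\le r$, the value $a_i(v)$ is the level of a vertex within distance $r$ of $v$. Hence it is at most $\log\log(2D^2)$. Every program in which $v$ takes part therefore has degree bound at most $2D^2$.

If $d(v)\ge1$, then $d(v)\le M_{d(v)-1}<a_{r_{d(v)-1}}(v)$. So in all cases $2^{d(v)}\le\log(2D^2)$. Within $O(\varepsilon^{-1}\log(2D))$ rounds, $v$ has thus stopped flooding and all its programs have started. Lemma 3 bounds their duration. $\square$

This proves part (a) of the Main Theorem. The next corollary gives an integral solution for weighted graphs.

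**Corollary 1.** *For $0<\varepsilon\le1$, there is a randomized algorithm with horizon $O(2^{\log^*\Delta}/\varepsilon)$ and deadline $O(\varepsilon^{-6}\log^2(2D/\varepsilon))$ that always outputs a TDS. For every TDS $S$, its expected weight is at most $(1+\varepsilon)\sum_{v\in S}w_v(1+\ln\deg(v))$.*

**Proof of Corollary 1.** Run Algorithm 1 with weights $w_v(1+\ln\deg(v))$. Each $v$ then draws an exponential clock of rate $x_v$, and each vertex selects its neighbor with the earliest clock. Suppose the clock of $v$ equals $t$. For a given $u\in N(v)$, no other neighbor of $u$ is earlier with probability at most $e^{-(1-x_v)t}$. So $v$ is selected with probability at most
$$\int_0^\infty x_v\min\{1,\deg(v)e^{-t}\}\,dt=x_v(1+\ln\deg(v)).$$
A vertex waits only for the values within distance two, which adds $2$ to the horizon. $\square$

## 5. Lower Bound for the TDS Problem

The hard graphs encode a secret string whose later digits take longer to learn. A cheap solution forces neighboring parts of the graph to use the same number of correct digits. We first build a structure on which such agreement is impossible.

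A *ladder* with parameters $L,m,\Lambda$ consists of:

- disjoint finite layers $V_0,\dots,V_L$ of a common size $n_0$, whose elements are called *places*;
- an $m$-profile $a(v)$ with entries less than $\Lambda$ for every place $v$;
- a finite set $\Omega$ and maps $v_j:\Omega\to V_j$, such that $v_j(\omega)$ is uniform on $V_j$ for uniform $\omega$, and $a(v_{j-1}(\omega))$ always interlaces $a(v_j(\omega))$.

The ladder is *$\delta$-separating* if
$$\mathbb E\,|\mu_{v_0}\wedge\mu_{v_L}|\le\delta\,\mathbb E\,(|\mu_{v_0}|+|\mu_{v_L}|)\tag{2}$$
for all nonnegative functions $\mu_v$ supported in $[a_0(v),a_m(v)]$. Here the expectation is over uniform $\omega$.

**Lemma 4.** *Let $L\ge1$, $K\ge2$ and $d\ge0$ be integers. Put $\Lambda_0=K$ and $\Lambda_i=(2^iK)^{\Lambda_{i-1}}$. There is a $(2/K)$-separating ladder with $L+1$ layers, $m\ge2^dL$, $\Lambda=\Lambda_d$ and $|\Omega|\le(\Lambda_0\cdots\Lambda_d)^{L+2}$.*

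**Proof of Lemma 4.** We obtain $\delta=\sum_{i\le d}1/(2^iK)$ by induction on $d$.

For $d=0$, let $m=L$ and $V_j=\{j\}\times\{0,\dots,K-1\}$. Choose $y,y'$ independently and uniformly, and put $v_0=(0,y')$ and $v_j=(j,y)$ for $j\ge1$. Define
$$a_i(j,y)=\begin{cases}0,&i+j<L,\\ y,&i+j\ge L,\ j\ge1,\\ K-1,&i=L,\ j=0.\end{cases}$$
Consecutive profiles interlace. The function $\mu_{v_L}$ is supported on $\{y\}$, and $y$ is independent of $v_0$. So the left side of (2) is at most $\mathbb E\,\mu_{v_0}(y)=\mathbb E\,|\mu_{v_0}|/K$.

Now take the ladder for $d-1$, with parameters $m,\Lambda,\delta$. Put $B=2^dK$ and $\mathcal C=\{0,\dots,B^\Lambda-1\}$. For $c\in\mathcal C$, let $I_h(c)$ be the interval of numbers that agree with $c$ outside the last $h$ digits in base $B$. The new layers are $V_j\times\mathcal C$. Writing $a_i=a_i(v)$, we give the place $(v,c)$ the $(2m+1)$-profile
$$\big(\min I_{a_m}(c),\dots,\min I_{a_0}(c),\ \max I_{a_0}(c),\dots,\max I_{a_m}(c)\big).$$

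A new sample consists of $\omega$ and independent uniform $c,c_0',\dots,c_L'\in\mathcal C$. Its $j$-th place is $(v_j,c_j)$, where $c_j$ is $c$ with the last $a_0(v_j)$ digits replaced by those of $c'_j$. This place is uniform in its layer and has the same profile as $(v_j,c)$. The intervals $I_h(c)$ are nested, so the interlacing inequalities within each half of the new profiles follow from the old ones. The inequalities across the middle hold because all these intervals contain $c$.

Let functions $\mu$ be given on the new ladder. For $j\in\{0,L\}$, let $\tilde\nu_j$ be the image of $\mu_{(v_j,c_j)}$, viewed as a measure, under the map
$$y\mapsto\min\{h:y\in I_h(c)\}.$$
The conditional mean $\mathbb E[\tilde\nu_j\mid\omega]$ depends only on $v_j$. Call it $\nu_{v_j}$. It has no mass above $a_m(v_j)$.

Given $\omega$ and $c_j$, the number $c$ is uniform in $I_{a_0(v_j)}(c_j)$. Hence a fixed $y$ is mapped below $a_0(v_j)$ with probability at most $1/B$. The restriction $\nu'_{v_j}$ of $\nu_{v_j}$ to $[a_0(v_j),a_m(v_j)]$ therefore loses mass at most $|\nu_{v_j}|/B$. Neither applying a common map nor averaging decreases the common mass of two measures. Thus
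$$\mathbb E\,|\mu_{(v_0,c_0)}\wedge\mu_{(v_L,c_L)}|\le\mathbb E\,|\nu_{v_0}\wedge\nu_{v_L}|\le\Big(\delta+\frac1B\Big)\mathbb E\,(|\nu_{v_0}|+|\nu_{v_L}|),$$
where the last step applies (2) to $\nu'$. Since $\mathbb E\,|\nu_{v_j}|=\mathbb E\,|\mu_{(v_j,c_j)}|$, the induction is complete. $\square$

Second, we turn a ladder into a random graph $G$.

**Parameters.** Fix $\rho>1$, $d\ge0$ and a deadline $T$. Let $L=1$ if $\varepsilon>1/8$, and $L=\lfloor1/(4\varepsilon)\rfloor-1$ otherwise. In both cases, $L\ge1/(12\varepsilon)$. Put
$$K=\lceil32\rho\rceil,\qquad Q=\lceil200\rho(L+1)\rceil.$$
Take the ladder of Lemma 4 and repeat each sample $Q$ times, so that $|\Omega|\ge Qn_0$. A *rung* is a pair $f=(\omega,j)$ with $1\le j\le L$. Its *ends* are $v_{j-1}(\omega)$ and $v_j(\omega)$, and its level $\ell(f)$ is the larger of their values $a_0$. Each end $v$ satisfies $a_0(v)\le\ell(f)\le a_1(v)$. Let $\mathcal R$ be the set of rungs.

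Let $Z$ be the set of strings $z=(z_0,\dots,z_{\Lambda-1})$ over an alphabet of size $Q$. Choose a prime $q$ between $q_0=2^{|Z|}+6Q|\mathcal R|$ and $2q_0$. For each rung $f$, let $p_f(z)\in\mathbb F_q$ encode the prefix $(z_0,\dots,z_{\ell(f)})$ injectively. Define
$$t_0=q,\qquad D_\ell=q^{t_\ell+4},\qquad t_{\ell+1}=t_\ell+\lceil q^2T(D_\ell)\rceil+3.\tag{3}$$

Regular graphs of every degree and arbitrarily large girth exist [20]. By taking a bipartite double cover, we obtain a $q$-regular bipartite graph $H$ of girth greater than $2t_{\Lambda-1}$. Call its sides $0$ and $1$, and fix a proper edge coloring $e\mapsto\kappa_e\in\mathbb F_q$.

**Labels.** Choose a uniform *secret* $\sigma\in Z$. Do the following independently for each rung $f$, with $t=t_{\ell(f)}$. A *label* of a vertex $g$ on side $i$ of $H$ consists of pairs $(\alpha_j,\gamma_j)\in\mathbb F_q^2$ for $1\le j\le t$ with $j\equiv i\pmod2$. By convention, $\gamma_0=0$. Give each $g$ an independent uniform *true label*, whose entries are marked by stars.

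The two ends of an edge $e$ together hold one true pair for each $j\le t$. Define the *true transcript* $\tau^*=\tau^*(e,f)\in\mathbb F_q^{t+1}$ and the *offsets* of $(e,f)$ by
$$\tau_j^*=\alpha_j^*+\kappa_e\gamma_j^*\ \ (j\le t),\qquad\tau^*_{t+1}=p_f(\sigma),\qquad\beta_j=\tau_j^*-\gamma_{j-1}^*\ \ (1\le j\le t+1).$$

At position $j$, the end of $e$ on side $(j-1)\bmod2$ *speaks*, and a label of that end has the symbol $\gamma_{j-1}+\beta_j$. For $j\le t$, the other end *listens*, and a label of that end has the symbol $\alpha_j+\kappa_e\gamma_j$. Thus the true labels agree with $\tau^*$ wherever they have a symbol. A label *rejects* a transcript $\tau$ on $e$ if it disagrees with $\tau$ somewhere, and the first disagreement is at a position where it speaks.

**The graph.** The graph $G$ has four kinds of vertices, all of weight $1$.

1. There is a *choice vertex* $(e,v,z)$ for each edge $e$ of $H$, place $v$ and string $z\in Z$.
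2. There is a *label vertex* $(g,f,\lambda)$ for each vertex $g$ of $H$, rung $f$ and label $\lambda$ of $g$ for that rung.
3. There is a *test vertex* $(e,f,\tau,A)$ for each edge $e$, rung $f$, transcript $\tau\in\mathbb F_q^{t+1}$ and set $A\subseteq Z$. It is adjacent to each $(g,f,\lambda)$ such that $g\in e$ and $\lambda$ rejects $\tau$ on $e$. Let $u,v$ be the ends of $f$, in order. For each $z$ with $p_f(z)=\tau_{t+1}$, the test is also adjacent to $(e,u,z)$ if $z\in A$, and to $(e,v,z)$ otherwise.
4. There is a *hub* $(g,f)$ adjacent to all $(g,f,\lambda)$, and a hub $(g,v)$ adjacent to all $(e,v,z)$ with $e\ni g$.

The vertex set and the identifiers are fixed. Only the edges between tests and labels are random, and those at $(e,f)$ are determined by the offsets of $(e,f)$.

**Lemma 5.** *Every outcome $G$ has the following properties.*

*(i) It has a TDS of size at most $(1+1/Q)\,n_0(L+1)\,|E(H)|$.*

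*(ii) For each rung, a label of $g$ rejects the true transcript on at most one edge at $g$.*

*(iii) Its maximum degree is at most $D_{\Lambda-1}$. For $r<m$, every choice vertex satisfies $\Delta_r(e,v,z)\le D_{a_m(v)}$.*

**Proof of Lemma 5.** (i) Take all hubs, all true labels and all vertices $(e,v,\sigma)$. These dominate the hubs, labels and choices. If $\tau\ne\tau^*$, then $\tau$ is rejected by the true label that speaks at the first position where they differ. If $\tau=\tau^*$, the test is adjacent to $(e,u,\sigma)$ or $(e,v,\sigma)$. Since $|V(H)|=2|E(H)|/q$, the size of this set divided by $|E(H)|$ is
$$n_0(L+1)+\frac2q\big(2|\mathcal R|+n_0(L+1)\big)\le\Big(1+\frac1Q\Big)n_0(L+1).$$

(ii) The true label never rejects $\tau^*$. Suppose another label first differs from it in pair $j$. On every edge, it agrees with $\tau^*$ before position $j$, and it listens at position $j$. To reject $\tau^*$, it must also agree there, so
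$$(\alpha_j-\alpha_j^*)+\kappa_e(\gamma_j-\gamma_j^*)=0.$$
At most one color $\kappa_e$ satisfies this equation.

(iii) Put each choice vertex $(e,v,z)$ and hub $(g,v)$ at the place $v$. Put all vertices indexed by a rung at its first end. Adjacent vertices of $G$ are then at equal places or at the two ends of a rung.

Consider a vertex at $v$, and put $t=t_{a_1(v)}$. Its degree is at most $2q^{t+1}+|Z|$ if it is a test, at most $q^{t+2}2^{|Z|}+2$ if it is a label or a choice, and at most $q^{t+1}$ if it is a hub. All these bounds are at most $D_{a_1(v)}$. If $u$ is within $r<m$ rungs of $v$, interlacing gives $a_1(u)\le a_{r+1}(v)\le a_m(v)$. $\square$

**Lemma 6.** *Fix a rung $f$ and a vertex $g_0$ of $H$, and put $t=t_{\ell(f)}$. Let $H_0$ be the tree induced by the vertices at distance less than $t$ from $g_0$. Given $\sigma$, the joint distribution of the offsets of $(e,f)$, for $e\in E(H_0)$, does not depend on $\sigma$.*

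**Proof of Lemma 6.** We construct functions $\bar\alpha_j,\bar\gamma_j$ on side $j\bmod2$ of $H_0$ such that $\bar\gamma_t\equiv1$, $\bar\gamma_0\equiv0$, and
$$\bar\alpha_j(g)+\kappa_e\bar\gamma_j(g)=\bar\gamma_{j-1}(g')\qquad(1\le j\le t)\tag{4}$$
for every edge $e=gg'$ of $H_0$ with $g$ on side $j\bmod2$.

Start with $\bar\gamma_t\equiv1$ and let $j$ decrease. Once $\bar\gamma_j$ is known, the equations (4) with index $j$ have one unknown at each vertex of the tree. Set the unknown at $g_0$ to zero and solve outward.

We claim that $\bar\gamma_j$ vanishes at depths less than $t-j$. This is vacuous for $j=t$. If it holds for $j$, then $\bar\gamma_j$ vanishes along the path to any vertex $g'$ on the other side of depth less than $t-j+1$. All unknowns on that path are then zero, which proves the claim for $j-1$. In particular, $\bar\gamma_0\equiv0$.

For $\theta\in\mathbb F_q$, adding $\theta(\bar\alpha_j,\bar\gamma_j)$ to the true labels preserves their uniform distribution. If $p_f(\sigma)$ is increased by $\theta$ at the same time, all offsets on $H_0$ stay unchanged. $\square$

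Third, we show that an algorithm with a short horizon would violate (2).

**Theorem 4.** *If a randomized algorithm is a $\rho$-approximation for $LP_{MTDS}$ with horizon $r$ and expected deadline $T$ on all outcomes $G$, then $r\ge2^d/(12\varepsilon)$.*

**Proof of Theorem 4.** It suffices to rule out $r<m$. Let $x$ be the output, truncated at $1$. Truncation preserves feasibility. Let $\operatorname{dep}(z)$ be the largest $\ell$ such that $z$ and $\sigma$ agree in positions $0,\dots,\ell$, or $-1$ if $z_0\ne\sigma_0$. For each place $v$, put
$$X_v(\ell)=\mathbb E\sum_{z:\ \operatorname{dep}(z)=\ell}x(e,v,z),\qquad b_v=|X_v|.$$
The expectation is over the construction, the coins and a uniform edge $e$ of $H$. Let $\mu_v$ be the restriction of $X_v$ to $[a_0(v),a_m(v)]$.

*Hidden digits.* Fix a choice vertex $(e,v,z)$, and put $\ell=a_m(v)$ and $T'=q^2T(D_\ell)$. Let $x'$ be its output if it halts within $T'$ rounds, and zero otherwise. By Lemma 5(iii) and Markov's inequality, $\mathbb E[x(e,v,z)-x']\le q^{-2}$.

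Adjacent vertices of $G$ are indexed by equal or incident vertices and edges of $H$. Hence $x'$ is determined by the coins and by the offsets on edges whose ends are within distance $T'+2$ of an end $g_0$ of $e$. By (3), Lemma 6 covers all these edges for every rung of level greater than $\ell$. The other rungs involve only $\sigma_0,\dots,\sigma_\ell$, and the rungs are independent given $\sigma$. So the distribution of $x'$ given $\sigma$ depends only on $\sigma_0,\dots,\sigma_\ell$.

Consequently, the event $\operatorname{dep}(z)>\ell$ has probability at most $1/Q$ given $x'$. Summing over $z$ and averaging over $e$ yields
$$\sum_{i>a_m(v)}X_v(i)\le\frac{b_v}Q+\frac{|Z|}{q^2}\le\frac{b_v+1}Q.\tag{5}$$

*Forced agreement.* Let $f$ have ends $u,v$. Let $\xi_{e,f}$ be the total value of the label vertices that reject $\tau^*(e,f)$ on $e$, and put $\xi_f=\mathbb E\,\xi_{e,f}$. Consider the test with the true transcript and with $A=\{z:x(e,u,z)\le x(e,v,z)\}$. Its domination constraint reads
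$$\xi_{e,f}+\sum_{z:\ \operatorname{dep}(z)\ge\ell(f)}\min\{x(e,u,z),x(e,v,z)\}\ge1.$$
Grouping by depth and averaging gives $\sum_{i\ge\ell(f)}\min\{X_u(i),X_v(i)\}\ge1-\xi_f$. Since $\ell(f)\ge a_0(u),a_0(v)$, we obtain from (5) that
$$b_u,b_v\ge1-\xi_f,\qquad|\mu_u\wedge\mu_v|\ge1-\xi_f-\frac{b_u+b_v+2}{Q}.\tag{6}$$

*Cost.* Let $\bar b_j$ be the average of $b_v$ over $V_j$. Put $s=\sum_j\bar b_j$ and $\xi=|\Omega|^{-1}\sum_f\xi_f$. By Lemma 5(ii), each label vertex is counted in at most one $\xi_{e,f}$. So the expected cost is at least $|E(H)|(n_0s+|\Omega|\xi)$. Lemma 5(i) and $|\Omega|\ge Qn_0$ give
$$s+Q\xi\le\rho(L+1)(1+1/Q).\tag{7}$$
In particular, $s\le2\rho(L+1)$, $\xi\le0.01$ and $2(s+L)/Q\le0.03$.

*Contradiction.* Nonnegative numbers satisfy $\min\{a,c\}\ge\min\{a,b\}+\min\{b,c\}-b$. Applying this along the ladder gives
$$|\mu_{v_0}\wedge\mu_{v_L}|\ge\sum_{j=1}^L|\mu_{v_{j-1}}\wedge\mu_{v_j}|-\sum_{j=1}^{L-1}|\mu_{v_j}|.$$
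Averaging over $\omega$ and using (2) and (6), we find
$$\frac2K(\bar b_0+\bar b_L)\ge L-0.04-(s-\bar b_0-\bar b_L).\tag{8}$$

If $\varepsilon>1/8$, then $L=1$. The left side of (8) is at most $8\rho/K\le1/4$, while the right side equals $0.96$.

If $\varepsilon\le1/8$, then $\varepsilon(L+1)\le1/4$, so (7) gives $s\le L+1.26$. However, (6) gives $\bar b_0,\bar b_L\ge0.99$, and (8) then gives
$$s\ge L-0.04+\tfrac{15}{16}\cdot1.98>L+1.8.$$

Both cases are impossible. Therefore $r\ge m\ge2^dL\ge2^d/(12\varepsilon)$. $\square$

Since $d$ is arbitrary, this proves part (c) of the Main Theorem. Finally, we bound the degrees in the construction to prove part (b).

**Theorem 5.** *Let $T(D)=C(1+\log D)^C$ with $C\ge1$, and let $\Delta$ be sufficiently large in terms of $\rho$ and $C$. On unweighted graphs of maximum degree at most $\Delta$, every randomized $\rho$-approximation for $LP_{MTDS}$ with expected deadline $T$ has horizon $\Omega(r^*(\Delta,\rho))$.*

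**Proof of Theorem 5.** Since $2^iK\le2\Lambda_{i-1}\le2^{\Lambda_{i-1}}$, we have $\Lambda_i^3\le2^{3\Lambda_{i-1}^2}\le2^{\Lambda_{i-1}^3}$. Hence
$$\log^*\Lambda\le d+\log^*(K^3).$$

Keep $\rho$ and $C$ fixed and let $d$ grow. We have $|Z|=Q^\Lambda$, $d<\Lambda$ and $|\mathcal R|\le LQ\Lambda^{(d+1)(L+2)}$. Thus $\log q=2^{O(\Lambda)}$. For large $d$, (3) gives $\log D_{\ell+1}\le(\log D_\ell)^{C+4}$. Therefore
$$\log\log D_{\Lambda-1}\le(C+4)^\Lambda\log\log D_0=2^{O(\Lambda)},$$
where the implied constants depend on $\rho$ and $C$. It follows that $\log^*D_{\Lambda-1}\le\log^*\Lambda+4$ for all large $d$.

Now choose $d=\log^*\Delta-\log^*(K^3)-5$. By Lemma 5(iii), every outcome $G$ has maximum degree less than $\Delta$. Since $\log^*(K^3)$ exceeds $\log^*\rho$ by at most an absolute constant, Theorem 4 gives the claimed bound. $\square$

## 6. Conclusions

Degrees within a fixed distance cannot bound the halting times of a constant-factor approximation for fractional total domination. For each fixed ratio, large $\Delta$ and polylogarithmic deadlines, we determined the necessary distance up to an absolute constant. For ratio $1+\varepsilon$, it is $\Theta(2^{\log^*\Delta}/\varepsilon)$.

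Our lower bound concerns constant ratios, so it does not restrict integral algorithms of ratio $O(\log\Delta)$. We have not optimized the message size or the factor $\varepsilon^{-6}$ in the deadline. It would be interesting to know whether a fixed horizon permits ratio $1+\varepsilon$ for more structured programs, such as fractional matching.
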